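# Capacitated Metric Labeling on Series-Parallel Graphs and Uniform Metrics: Lower Bounds under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrews, Hajiaghayi, Karloff and Moitra introduced Capacitated Metric Labeling, in which each label may receive only a bounded number of nodes. They suggested seeking an analogue of the Shmoys–Tardos theorem, which achieves optimal cost at twice the capacity. We prove limits on any such analogue, assuming the randomized Exponential Time Hypothesis (ETH).

Our main result concerns series-parallel graphs, where the problem without capacities can be solved exactly. On these graphs, no polynomial-time algorithm achieves a constant ratio while violating capacities by $2^{(\log n)^{1-\epsilon}}$. Nor can one achieve ratio $(\log n)^{1/2-\epsilon}$ with polylogarithmic violation. For some constant ratio above one, the first statement holds even on trees. At constant ratio, our tradeoff between running time and violation has the best possible exponents.

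We also show that, under ETH, the polynomial-time violation threshold for the uniform metric with arbitrary capacities is exactly 2. No finite ratio is achievable with violation $2-\epsilon$. A randomized algorithm achieves ratio $O(\epsilon^{-2}\log 2l)$ with violation $2+\epsilon$, where $l$ is the largest capacity.

## 1 Introduction

Capacitated Metric Labeling was introduced by Andrews, Hajiaghayi, Karloff and Moitra [1]. The input is a graph $G=(V,E)$ with edge weights $w$, a label set $L$ with a semimetric $d_L$, assignment costs $\phi$, and a capacity $l_t$ for each label $t$. A labeling $f:V\to L$ costs

$$\sum_{v\in V}\phi(v,f(v))+\sum_{\{u,v\}\in E}w(u,v)\,d_L(f(u),f(v)).$$

Let $OPT$ be the least cost of a labeling that places at most $l_t$ nodes on each label $t$. An *$(\alpha,C)$-algorithm* returns a labeling of cost at most $\alpha\cdot OPT$ that places at most $Cl_t$ nodes on each $t$. We call $\alpha$ the *ratio* and $C$ the *violation*, and we write $n=|V|$ and $k=|L|$. Without capacities, this is the Metric Labeling problem of Kleinberg and Tardos [16].

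For fixed $k$, the authors of [1] achieve ratio $O(\log n)$ with no violation. For general $k$, they show that any finite ratio requires violation $(\log k)^{1/2-\epsilon}$, unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. They close with a comparison to scheduling, where Shmoys and Tardos [24] added costs to the 2-approximation of [17] at no loss, and they ask for a similar extension with polylogarithmic ratio.

How much of the Shmoys–Tardos guarantee can survive? On general instances the ratio cannot be constant, because Metric Labeling is already hard [8, 9]. But that says nothing about capacities. To isolate their effect, we study two settings in which Metric Labeling is easy: graphs close to trees, and the uniform metric. Trees and the uniform metric are both central to [1].

### 1.1 Trees and Series-Parallel Graphs

On a tree, the propagated rounding of [1] preserves both the cost and every label's load in expectation. For zero-cost instances, [1] obtains concentration of the loads by adding conditional expectation constraints to the linear program. One might hope to combine these ideas on trees, or on graphs of bounded treewidth, and obtain near-optimal cost with small violation. Under ETH this is impossible.

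**Theorem 1.1.** *Assume ETH. Let $a,b\ge0$ and $c\ge1$ be constants with $2a+b+c<2$. No $\big(O(\log^a n),\,2^{O(\log^b n)}\big)$-algorithm for* Capacitated Metric Labeling *runs in time $2^{O(\log^c n)}$. This holds even if $G$ is series-parallel, $k=n$, and all capacities are one.*

**Theorem 1.2.** *Assume ETH. There is an absolute constant $\beta>0$ such that, for all constants $b\ge0$ and $c\ge1$ with $b+c<2$, no $\big(1+\beta,\,2^{O(\log^b n)}\big)$-algorithm runs in time $2^{O(\log^c n)}$. This holds even if $G$ is a tree, $k=n$, and all capacities are one.*

The case $c=1$ gives the statements in the abstract. For constant ratio, the condition $b+c<2$ is optimal. Indeed, a theorem of Bamas, Li and Rohwedder [3] gives ratio 1 on these instances whenever $b+c=2$ and $0<b<1$. It also gives ratio 1 with violation $O(n^\epsilon)$ in polynomial time, and with polylogarithmic violation in quasi-polynomial time (Section 4.5).

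So on series-parallel graphs with polylogarithmic violation, the best ratio is 1 in quasi-polynomial time but at least $(\log n)^{1/2-\epsilon}$ in polynomial time. Our theorems do not exclude larger polylogarithmic ratios, which the open question of [1] permits.

The violation bound of [1] is polylogarithmic, as are the related bounds for vector scheduling [23] and for paths with vector costs [7]. Two recent preprints are closer to our work. One proves superpolylogarithmic hardness and time–ratio tradeoffs for Directed Steiner Tree [27]. The other proves barriers for that problem, for Santa Claus, and for makespan on unrelated machines [26]. We use neither, and we make no priority claim for the counting argument of Section 3, which may overlap with their methods.

In those problems a transition can simply be forbidden. In a metric it cannot: a forbidden move costs no more than a detour through allowed moves. Our main new step, in Section 4, recovers a growing gap despite this. The costs of an honest labeling at different scales combine by a maximum, whereas the costs of cheating add up. The graph is built by recursive edge replacement, as in [7, 13].

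### 1.2 The Uniform Metric

Suppose now that distinct labels are at distance one. When all capacities equal $l$, this is Balanced Metric Labeling. Naor and Schwartz [21] obtained ratio $O(\log n)$ with violation $O(\min\{l,\log k\})$, and [1] obtained ratio $O(\log l)$ with violation $O(\log k)$. For graph partitioning with unrelated weights and no assignment costs, Makarychev and Makarychev [19] obtained violation $5+\epsilon$. We find the exact threshold for arbitrary capacities.

**Theorem 1.3.** *Assume ETH and fix $\epsilon>0$. For the uniform metric with arbitrary capacities, no polynomial-time algorithm achieves a finite ratio with violation $2-\epsilon$.*

**Theorem 1.4.** *For the uniform metric with arbitrary capacities and every $\epsilon\in(0,1)$, there is a randomized polynomial-time $\big(O(\epsilon^{-2}\log 2l),\,2+\epsilon\big)$-algorithm, where $l=\max_t l_t$.*

Theorem 1.3 amounts to hardness of makespan on related machines with eligibility restrictions, a special case of the scheduling problem in [26]. We give a direct proof. It uses unequal capacities. For equal capacities, the best lower bound we know remains the $3/2$ of [17].

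## 2 Definitions

Capacities are integers between $1$ and $n$. A graph is *series-parallel* if its treewidth is at most two. Giving a node a *list* with *penalty* $Z$ means setting its assignment cost to zero on the list and to $Z$ elsewhere.

Algorithms may be randomized, and must then succeed with probability at least $2/3$. Accordingly, ETH here means that 3-SAT has no bounded-error subexponential-time algorithm. Our reductions are deterministic.

The following is a standard consequence of sparsification [14] and PCPs of almost linear size. Part (a) uses [10, 22], and part (b) uses [20].

**Theorem 2.1.** *Assume ETH. For every $\eta>0$, neither of the following problems can be solved in time $2^{O(N^{1-\eta})}$.*

*(a) The input is a 3-CNF formula on $N$ variables, each occurring in between $1$ and $d_0$ clauses. Decide whether it is satisfiable or every assignment violates at least a $\delta_0$ fraction of the clauses. Here $d_0$ and $\delta_0>0$ are absolute constants.*

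*(b) Fix any $\gamma>0$. The input is a bipartite graph on $U\cup W$ with $N$ edges and no isolated vertices, with a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge. The alphabet sizes depend only on $\gamma$. An assignment satisfies $e=(u,w)$ if $\pi_e$ takes the value of $u$ to the value of $w$. Decide whether some assignment satisfies all edges or every assignment satisfies fewer than $\gamma N$.*

We also need Grolmusz's matching vectors, in the form used by Dvir and Gopi.

**Theorem 2.2 [11, 12].** *For every $R$, one can construct in polynomial time vectors $u_1,v_1,\dots,u_R,v_R\in\mathbb Z_6^\ell$, with $\ell=R^{o(1)}$, such that $\langle u_i,v_i\rangle=0$ and $\langle u_i,v_j\rangle\in\{1,3,4\}$ for $i\ne j$.*

## 3 Fingerprints and Collisions

Both reductions split an assignment into $h$ blocks. A label has room for a few blocks but not for all of them. So after a block is chosen, the instance branches over a *challenge*, and the block is replaced by a short *fingerprint*. Any one bit of the block can still be tested later, because it governs how often fingerprints collide. Collisions are what capacities detect.

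That the right choice can depend on forgotten history is also the source of the integrality gaps in [2, 25]. The identity in the next proof is a simplified form of the private information retrieval scheme of Dvir and Gopi [11]; see also [18].

**Lemma 3.1.** *For all $R$ and $g$ there are explicit sets $Q$ and $\mathcal Y$ with $|\mathcal Y|\le|Q|=6^{g\ell}$, where $\ell=R^{o(1)}$, a map $F:\{0,1\}^R\times Q\to\mathcal Y$, and maps $\kappa_0,\kappa_1,\dots,\kappa_R$ on $Q$, such that the following hold for every $X\in\{0,1\}^R$ and $1\le i\le R$.*

1. *The map $\kappa_0$ takes $|Q|/|\mathcal Y|$ values, and $q\mapsto(F(X,q),\kappa_0(q))$ is injective.*
2. *If $X(i)=1$, then $q\mapsto(F(X,q),\kappa_i(q))$ is injective.*
3. *If $X(i)=0$, then $q\mapsto(F(X,q),\kappa_i(q))$ takes at most $2^{-g}|Q|$ values.*

*Proof.* It suffices to treat $g=1$ and then take a $g$-fold product, using the same $X$ in every coordinate.

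Replace the vectors of Theorem 2.2 by $(1,u_i)$ and $(1,-v_i)$, and let $\ell$ be the new dimension. Now $\langle u_i,v_i\rangle=1$, and for $i\ne j$ the product $\langle u_i,v_j\rangle$ vanishes modulo 2 or modulo 3. In particular, $u_i$ is nonzero modulo 2.

Let $Q=\mathbb F_2^\ell\times\mathbb F_3^\ell$ and $\mathcal Y=\mathbb F_3^\ell$. Reducing vectors modulo 2 or 3 as appropriate, define

$$A_X(r)=\sum_j X(j)(-1)^{\langle r,v_j\rangle}v_j\in\mathbb F_3^\ell,\qquad F(X,(r,s))=A_X(r)+s,$$

$$\kappa_0(r,s)=r,\qquad \kappa_i(r,s)=\big(\{r,r+u_i\},\ \langle u_i,s\rangle\big).$$

The first claim is immediate. For the others, we compute in $\mathbb F_3$:

$$\begin{aligned}\langle u_i,A_X(r)-A_X(r+u_i)\rangle&=\sum_jX(j)(-1)^{\langle r,v_j\rangle}\big(1-(-1)^{\langle u_i,v_j\rangle}\big)\langle u_i,v_j\rangle\\&=2X(i)(-1)^{\langle r,v_i\rangle}.\end{aligned}$$

The pair $(F,\kappa_i)$ reveals $\{r,r+u_i\}$ and $\langle u_i,A_X(r)\rangle=\langle u_i,F\rangle-\langle u_i,s\rangle$. If $X(i)=1$, these determine $r$, and then $s$. If $X(i)=0$, then $\langle u_i,s\rangle$ is determined by $F$ and $\{r,r+u_i\}$. So the pair takes at most $3^\ell2^{\ell-1}=|Q|/2$ values. ∎

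**Definition 3.1.** A *leaf* is a sequence $p=(q_1,\dots,q_h)\in Q^h$. An *atom* is a pair $\xi=(j,i)$, naming bit $i$ of block $j$. The *key* of $p$ for $\xi$ is

$$\kappa_\xi(p)=\big(\kappa_0(q_1),\dots,\kappa_0(q_{j-1}),\ \kappa_i(q_j),\ \kappa_0(q_{j+1}),\dots,\kappa_0(q_h)\big).$$

**Lemma 3.2 (Collision Lemma).** *Fix an atom $\xi=(j,i)$.*

*(a) Fix $X_1,\dots,X_h$ with $X_j(i)=1$, and let $y(p)=(F(X_1,q_1),\dots,F(X_h,q_h))$. Then $p\mapsto(y(p),\kappa_\xi(p))$ is injective.*

*(b) Let $\mathcal P$ be a set of leaves. Suppose each $p\in\mathcal P$ carries a vector $X_p$ with $X_p(i)=0$, a sequence $y(p)\in\mathcal Y^h$ with $y_j(p)=F(X_p,q_j)$, and further data $o(p)$. Suppose that $X_p$, $o(p)$ and $y_1(p),\dots,y_{j-1}(p)$ depend only on $q_1,\dots,q_{j-1}$. Then $(o(p),y(p),\kappa_\xi(p))$ takes at most $2^{-g}|Q|^h$ values on $\mathcal P$.*

*Proof.* For (a), apply Lemma 3.1 in each coordinate.

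For (b), fix one of the $|Q|^{j-1}$ prefixes. This fixes $X_p$, $o(p)$, and the first $j-1$ coordinates of the fingerprints and of the key. In coordinate $j$, the fingerprint and key together take at most $2^{-g}|Q|$ values. In each later coordinate they take at most $|\mathcal Y|\cdot|Q|/|\mathcal Y|=|Q|$ values. ∎

## 4 Bicriteria Hardness on Series-Parallel Graphs

Let $\psi$ be a formula as in Theorem 2.1(a), with $m\ge N/3$ clauses. The parameters $H$, $g$ and $h\le N$ will be chosen in Section 4.4.

Split the variables into $h$ blocks of size at most $B=\lceil N/h\rceil\le2N/h$, and apply Lemma 3.1 with $R=2B$. Represent an assignment to block $j$ by the truth values of its literals, padded with zeros. Let $\mathcal X_j\subseteq\{0,1\}^R$ be the set of these vectors, so that $|\mathcal X_j|\le2^B$. Every literal is now an atom.

### 4.1 The Graph

Let $T=2h+4$. The *gadget* is a union of paths $v_0(p),v_1(p),\dots,v_T(p)$, one for each leaf $p$. All paths share $v_0$ and $v_T$. For $1\le\tau\le h+1$, two paths share $v_\tau$ exactly when their leaves agree on $q_1,\dots,q_{\tau-1}$. No other nodes are shared. Thus the gadget is a tree whose branches are joined at a common sink, and it is a two-terminal series-parallel network. We call $\tau$ the *local time* of $v_\tau(p)$.

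Let $G_0$ be a single edge. Obtain $G_i$ from $G_{i-1}$ by replacing each edge by a copy of the gadget, oriented from source to sink. These copies are the *gadgets of level $i$*. The *time* of a node of $G_H$ is its distance from the source, an integer between $0$ and $T^H$. An edge of a level-$i$ gadget spans $T_i=T^{H-i}$ units of time.

Choose a random source–sink path of $G_H$ by picking a uniformly random leaf in the top gadget and recursing independently in each of its edges. The weight of an edge of $G_H$ is the probability that this path uses it.

Let $Z=2HT^H$. For every gadget $\Gamma$ of every level, every leaf $p$ and every clause $K$, attach a *test node* $(\Gamma,p,K)$ to the node $v_{h+2}(p)$ of $\Gamma$ by an edge of weight $Z$. The resulting graph $G$ is series-parallel.

### 4.2 The Labels

Each level $i$ has *registers* $X^i_1,\dots,X^i_h$ and $Y^i_1,\dots,Y^i_h$. Register $X^i_j$ holds an element of $\mathcal X_j$, and $Y^i_j$ holds an element of $\mathcal Y$. Their respective *profiles* are the functions of period $T$ given on $[0,T]$ by

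$$\max\{0,\min\{1,\ \tau-j+1,\ j+2-\tau\}\}\qquad\text{and}\qquad\max\{0,\min\{\tau,T-\tau\}-j\}.$$

The *height* $\lambda_\rho(\theta)$ of a level-$i$ register $\rho$ at time $\theta$ is $T_i$ times its profile at $\theta/T_i$. Heights are 1-Lipschitz in $\theta$ and are integers at integer times. A register is *live* when its height is positive.

So $X^i_j$ is live only briefly, around local times $j$ and $j+1$, and at most three $X$-registers per level are live at once. The height of $Y^i_j$ grows from local time $j$ until the tests at local time $h+2=T/2$.

**Lemma 4.1.** *Fix a gadget of level $i$.*

1. *No register of level greater than $i$ is live at a node of the gadget.*
2. *The height of every other register is affine over the time span of each edge of the gadget.*
3. *A register of level less than $i$ either has height zero throughout the gadget, or has height at least $T_i\min\{\tau,T-\tau\}$ at every local time $\tau$.*

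*Proof.* The gadget's nodes have times divisible by $T_i$, and profiles vanish at multiples of $T$. This gives the first claim. Profiles are integral at integers and affine between consecutive integers, with slope $0$ or $\pm1$. This gives the second claim. It also shows that a register of level less than $i$ has affine height across the whole gadget, with end values that are nonnegative multiples of $TT_i$. The third claim follows. ∎

We call the registers of level less than $i$ the *outer* registers of the gadget.

A label is a triple $(\theta,\sigma,\text{tag})$, where $\theta$ is a time and the *state* $\sigma$ gives a value to each register live at $\theta$. The tag is either a node of $G_H$ or a tuple $(\Gamma,K,\xi,\kappa_\xi(p))$, with $\xi$ a literal of $K$ and $p$ a leaf. Every label has capacity one.

The distance between labels ignores their tags. It is

$$\max\Big\{|\theta-\theta'|,\ \max_\rho\big\|\lambda_\rho(\theta)\,\mathbf e_{\sigma(\rho)}-\lambda_\rho(\theta')\,\mathbf e_{\sigma'(\rho)}\big\|_1\Big\}.$$

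Here $\mathbf e_x$ is the unit vector indexed by $x$, and a register that is not live contributes the zero vector. This is an integer-valued semimetric, since it is induced by a norm. It vanishes only when the times and the states agree.

All nodes receive lists with penalty $Z$.

- A node of $G_H$ must use its own time, and itself as the tag. If it is the node $v_{j+1}(p)$ of a level-$i$ gadget, with $1\le j\le h$, its state must also satisfy $Y^i_j=F(X^i_j,q_j)$.
- A test node $(\Gamma,p,K)$ must use the tag $(\Gamma,K,\xi,\kappa_\xi(p))$ for some literal $\xi$ of $K$.

Call a labeling *proper* if it obeys all lists and gives every test node the time and state of its neighbor. Every labeling of cost less than $Z$ is proper. The cost of a proper labeling is the expected length of the random path, where the *length* of an edge is the distance between the labels of its ends.

**Lemma 4.2.** *If $\psi$ is satisfiable, some proper labeling respects all capacities and gives every edge of $G_H$ length one. Hence $OPT\le T^H$.*

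*Proof.* Let $X_1,\dots,X_h$ be a satisfying assignment. Wherever $X^i_j$ is live, give it the value $X_j$.

A node at which $Y^i_j$ is live lies within a unique level-$i$ gadget, either at one of its nodes or inside one of its edges, strictly between local times $j$ and $T-j$. This position determines $q_j$. Give $Y^i_j$ the value $F(X_j,q_j)$ there.

The lists are obeyed, and adjacent nodes agree on every register that is live at both. Since heights are 1-Lipschitz, every edge has length one.

Fix a true literal in each clause and use it in all test nodes for that clause. Give each test node the time and state of its neighbor. By Lemma 3.2(a), the test nodes receive distinct labels. All other nodes have private tags. ∎

### 4.3 Cheating in a Single Gadget

In this subsection and in Lemma 4.4, assume that every assignment violates at least $\delta_0m$ clauses. Fix a proper labeling with violation less than $2^g/(6m)$.

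**Definition 4.1.** Let $e$ be an edge of a level-$i$ gadget. Its *defect* $D(e)$ is the largest $D\in\{1,\dots,h\}$ for which some register has height at least $DT_i$ at both ends of $e$ and takes different values at them. If there is no such $D$, then $D(e)=0$.

**Lemma 4.3.** *Let $\beta=\delta_0/(144d_0)$. In every gadget, the first $h+2$ edges on the path of a uniformly random leaf have expected total defect at least $\beta T$.*

*Proof.* Fix a gadget $\Gamma$, and omit the superscript on the registers of its level. Say that block $j$ is *intact* at a leaf $p$ if, along the path of $p$,

1. $X_j$ has the same value at local times $j$ and $j+1$;
2. $Y_j$ has the same value at local times $j+1,\dots,h+2$;
3. each of $Y_1,\dots,Y_{j-1}$, and each live outer register, has the same value at local times $j,\dots,h+2$.

If block $j$ is not intact, one of these registers changes between local times $\tau$ and $\tau+1$, for some $j\le\tau\le h+1$. In units of $T_i$, its height at both times is at least $1$ in the first case, $\tau-j\ge1$ in the second, and $\tau-j+1$ in the third. (The third case uses Lemma 4.1.) So this edge has defect $D\ge\max\{1,\tau-j\}$.

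An edge of defect $D\ge1$ can therefore be responsible only for blocks $j\in[\tau-D,\tau]$, of which there are at most $2D$. Hence the total defect along $p$ is at least half the number of blocks that are not intact.

Call $p$ *good* if fewer than $\delta_0h/(6d_0)$ blocks are not intact at $p$. We claim that fewer than half of the leaves are good. The claim gives expected total defect at least $\delta_0h/(24d_0)$, which is at least $\beta T$ because $T\le6h$.

To prove the claim, read an assignment along each leaf $p$ by taking the value of $X_j$ at $v_j(p)$ for every $j$. If $p$ is good, the number of clauses that meet a block that is not intact is less than

$$\frac{\delta_0h}{6d_0}\cdot\frac{2N}{h}\cdot d_0\le\delta_0m.$$

So some clause $K$ is violated and has all its variables in intact blocks. The literal $\xi$ used by the test node $(\Gamma,p,K)$ is then false and lies in an intact block.

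Suppose that at least half of the leaves are good. There are at most $3m$ pairs $(K,\xi)$, so some set $\mathcal P$ of at least $|Q|^h/(6m)$ leaves shares one pair. Let $j$ be the block of $\xi$.

At local time $h+2$, the live registers are $Y_1,\dots,Y_h$ and possibly some outer registers. Write $y(p)$ and $o(p)$ for their respective values, and $X_p$ for the value of $X_j$ at $v_j(p)$. For $p\in\mathcal P$, conditions 1 and 2 and the list of $v_{j+1}(p)$ give $y_j(p)=F(X_p,q_j)$. By condition 3, the values $o(p)$ and $y_1(p),\dots,y_{j-1}(p)$ can be read at $v_j(p)$. That node depends only on $q_1,\dots,q_{j-1}$.

By Lemma 3.2(b), the test nodes $(\Gamma,p,K)$ with $p\in\mathcal P$ use at most $2^{-g}|Q|^h$ labels. Some label therefore receives at least $2^g/(6m)$ nodes, a contradiction. ∎

### 4.4 Adding the Levels

The distance takes a maximum over registers, so an honest labeling pays only once for all $H$ levels. But the lists fix the heights, so a change of value cannot be spread out along a path. It must happen on one long edge, and this makes the defects add.

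**Lemma 4.4.** *The labeling costs at least $\beta HT^H$.*

*Proof.* Fix an outcome $P$ of the random path. Let $e$ be an edge of a level-$i$ gadget that $P$ traverses, with $D(e)>0$. By Lemma 4.1, the register witnessing $D(e)$ has height at least $D(e)T_i$ throughout the time span of $e$. Its value changes on some edge of $P$ inside $e$, and that edge has length at least $2D(e)T_i$. Charge it $D(e)T_i$.

Each edge of $P$ is charged at most once per level. Suppose the smallest level charging it is $i$, with charge $DT_i$. The remaining charges total at most

$$h(T_{i+1}+T_{i+2}+\cdots)\le\frac{hT_i}{T-1}\le DT_i.$$

So the total charge on an edge is at most its length.

The path passes through $T^{i-1}$ gadgets of level $i$, and follows a uniformly random leaf in each. By Lemma 4.3, its expected length is at least

$$\sum_{i=1}^HT^{i-1}\cdot\beta T\cdot T_i=\beta HT^H.\qquad∎$$

**Proof of Theorem 1.1.** Choose $a'>a$ and $b'>b$ with $2a'+b'+c<2$. Define $\Lambda$ by $N=\Lambda^{2-2a'-b'}$, and set

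$$H=\lceil\Lambda^{a'}\rceil,\qquad g=\lceil\Lambda^{b'}\rceil,\qquad h=\lceil\Lambda^{1-a'-b'}\rceil.$$

Since $c\ge1$, the last exponent is positive. Both $B$ and $hg$ are $O(\Lambda^{1-a'})$, and $\ell=\Lambda^{o(1)}$.

The graph $G_H$ has at most $(T|Q|^h)^H$ edges, and there are at most $(2^{3B}|\mathcal Y|^h)^H$ states at each time. So the size of the instance and the time to build it are

$$2^{O(H(B+hg\ell))}\le2^{\Lambda^{1+o(1)}}.$$

If $k<n$, Lemma 4.2 shows that $\psi$ is unsatisfiable. Otherwise, attach nodes with zero assignment costs by edges of weight zero until $n=k$. These nodes can fill the unused labels, so neither bound on the cost changes.

For large $N$, the supposed algorithm has ratio at most $\Lambda^{a+o(1)}<\beta H$ and violation at most $2^{\Lambda^{b+o(1)}}<2^g/(6m)$. If $\psi$ is satisfiable, Lemma 4.2 shows that it returns a labeling of cost less than $\beta HT^H$ within this violation. Such a labeling is proper, so by Lemma 4.4 none exists in the other case.

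We have solved the problem of Theorem 2.1(a) in time $2^{\Lambda^{c+o(1)}}$. Since $c<2-2a'-b'$, this is $2^{O(N^{1-\eta})}$ for some $\eta>0$, contradicting ETH. ∎

**Proof of Theorem 1.2.** Use the same parameters with $a=0$, except that $H=1$. Delete the nodes after local time $h+2$, and pad as before. What remains is a tree, and Lemma 4.3 uses only this part of the gadget.

If $\psi$ is satisfiable, then $OPT\le T/2$. In the other case, consider a proper labeling with violation less than $2^g/(6m)$. Each gadget edge $e$ has length at least $\max\{1,2D(e)\}\ge1+D(e)$. By Lemma 4.3, the cost is at least $(1+2\beta)T/2$. Labelings that are not proper cost at least $Z=2T$. So ratio $1+\beta$ distinguishes the two cases. ∎

### 4.5 The Matching Upper Bound

Theorem 1.1 of [3] applies to dynamic programs whose solutions are vectors, formed by adding solutions of subproblems. Suppose the program has size $\Phi$, an optimal solution has a recursion tree of at most $\Delta$ nodes, and $k$ packing constraints are imposed. Then one can find a solution of cost at most the optimum, with violation $O(\Delta^\epsilon\epsilon^{-2}\log k)$, in time $(\Delta\Phi)^{O(1/\epsilon)}$ times a polynomial. The parameter $\epsilon$ need not be constant.

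The usual program for Metric Labeling on a graph of bounded treewidth has this form. A subproblem is a bag together with a labeling of that bag, so $\Phi=\mathrm{poly}(n,k)$ and $\Delta=O(n)$. The capacities are packing constraints.

For $k=n$ and $0<b<1$, taking $\epsilon=(\log n)^{b-1}$ gives a $(1,2^{O(\log^bn)})$-algorithm with running time $2^{O(\log^{2-b}n)}$. Constant $\epsilon$ and $\epsilon=1/\log n$ give the other two bounds quoted in Section 1.1.

## 5 The Uniform Metric

### 5.1 Hardness of Congestion

The *congestion* of an instance is the least violation at which a labeling of cost zero exists [1]. An algorithm with finite ratio must return cost zero whenever $OPT=0$. It therefore suffices to show that congestion 1 is hard to distinguish from congestion greater than $2-\epsilon$. We use a cascade of evictions, in the spirit of the reductions between Santa Claus and makespan in [4].

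**Proof of Theorem 1.3.** Take an instance of Theorem 2.1(b) with $\gamma=\epsilon^2$. Let $h=\lceil N^{1/4}\rceil$ and $g=\lceil N^{1/3}\rceil$. Split $W$ into $h$ blocks of size at most $\lceil N/h\rceil$. The atoms are the statements "$w$ has value $x$", so we apply Lemma 3.1 with $R=\lceil N/h\rceil|\Sigma_W|$. Let $\mathcal X_j$ be the set of truth vectors of assignments to block $j$.

A *job* of size $s$ is a path of $s$ nodes with unit weights and a common list with penalty one. A zero-cost labeling places each job on a single label from its list. Every job but one is a *resident* of some label. Its list consists of that label and some *alternatives*. There are four kinds of labels.

1. For $0\le j<h$, $p\in Q^j$, $y\in\mathcal Y^j$ and $X\in\mathcal X_{j+1}$, the label $(p,y,X)$ has capacity $N|Q|^{h-j}$. For each $q\in Q$ it has a resident of size $N|Q|^{h-j-1}$. Let $p'=(p,q)$ and $y'=(y,F(X,q))$. If $j+1<h$, this resident's alternatives are all the labels $(p',y',X')$. Otherwise its only alternative is $(p',y')$.
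2. For $p\in Q^h$ and $y\in\mathcal Y^h$, the label $(p,y)$ has capacity $N$. For each $u\in U$ it has a resident of size $\deg(u)$, with alternatives $(p,y,u,x)$ for $x\in\Sigma_U$.
3. The label $(p,y,u,x)$ has capacity $\deg(u)$. For each edge $e=(u,w)$ it has a resident of size one. This resident's only alternative is $(e,\xi,y,\kappa_\xi(p))$, where $\xi$ is the atom "$w$ has value $\pi_e(x)$".
4. Each label $(e,\xi,y,\kappa)$ is a *sink*, with capacity one and no residents.

The remaining job has size $N|Q|^h$, and its list consists of the labels of the first kind with $j=0$.

Every label other than a sink is exactly filled by its residents. Every alternative of a job has capacity equal to that job's size. The instance has size $2^{O(N^{3/4})}$.

Suppose some assignment satisfies all edges. Place the extra job according to its first block. Whenever a label receives a job from elsewhere, move all its residents to the alternatives dictated by the assignment. The moved jobs reach distinct labels. This is clear from $p$ and $u$ for the first three kinds, and it follows from Lemma 3.2(a) for sinks. So the congestion is one.

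Now suppose that every assignment satisfies fewer than $\epsilon^2N$ edges, and that a zero-cost labeling has violation at most $2-\epsilon$. Call a label *reached* if it receives the extra job or a departing resident of a reached label. A reached label that is not a sink must lose residents of total size at least $\epsilon$ times its capacity.

By induction on $j$, each $p\in Q^j$ occurs in at most one reached label of the first two kinds, and at least $(\epsilon|Q|)^j$ sequences $p$ do occur. So at least $(\epsilon|Q|)^h$ leaves are reached. The reached labels along such a leaf specify an assignment to $W$, whose $j$th block depends only on $q_1,\dots,q_{j-1}$.

At each reached leaf, residents $u$ of total degree at least $\epsilon N$ depart, and each thereby chooses a value. At least $\epsilon^2N$ of their edges then move to sinks. One of these edges is unsatisfied, so its sink has an atom that is false along this leaf.

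A sink holds at most one job, so different leaves give different sinks. By Lemma 3.2(b), at most $2^{-g}|Q|^h$ sinks arise in this way for each of the $N|\Sigma_W|$ pairs $(e,\xi)$. Hence

$$\epsilon^h\le N|\Sigma_W|\,2^{-g},$$

which is false for large $N$. A polynomial-time algorithm would therefore solve the problem of Theorem 2.1(b) in time $2^{O(N^{3/4})}$. ∎

### 5.2 An Algorithm with Violation $2+\epsilon$

As in [1], we cut the graph into pieces of small diameter. We then choose labelings of the pieces jointly rather than independently. The following lemma is the standard argument of [5, 15], with costs.

**Lemma 5.1.** *Suppose that each of several pieces has a finite set of options. Option $o$ has a cost and a nonnegative load vector $(a_{to})_t$ with $\sum_ta_{to}\le\Delta$. Given a probability distribution on the options of each piece, one can choose one option per piece in polynomial time, so that the total cost is at most its expectation and each total load exceeds its expectation by at most $\Delta$.*

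*Proof.* Minimize the cost over all such distributions $y$, with one row for each $t$ bounding its load by the original expectation. Take an optimal vertex and freeze its integral variables.

Suppose $n'>0$ fractional variables remain, in $p'$ pieces, and $k'$ rows remain. Then $2p'\le n'\le p'+k'$, so $k'\ge1$. Summing over the remaining rows and variables,

$$\sum_t\sum_oa_{to}(1-y_o)\le\Delta(n'-p')\le\Delta k'.$$

So some row can grow by at most $\Delta$, however the remaining variables are rounded. Delete that row and repeat. The cost never increases. ∎

Our linear program has a variable $x(v,t)$, indicating that $v$ gets label $t$, and a variable $z(u,v,t)=z(v,u,t)$, indicating that both $u$ and $v$ do. Set $z(v,v,t)=x(v,t)$ and $\delta(u,v)=1-\sum_tz(u,v,t)$.

$$\begin{array}{lll}\min&\sum_{v,t}\phi(v,t)x(v,t)+\sum_{\{u,v\}\in E}w(u,v)\delta(u,v)&\\ \text{such that}&\sum_tx(v,t)=1&\forall v\\&0\le z(u,v,t)\le x(v,t)&\forall u,v,t\\&\sum_vx(v,t)\le l_t&\forall t\\&\sum_uz(u,v,t)\le l_t\,x(v,t)&\forall v,t\\&\delta\text{ is a semimetric.}&\end{array}$$

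Every labeling that respects the capacities gives a feasible solution of the same cost. The fourth constraint is a conditional expectation constraint in the sense of [1].

**Algorithm 1** (for $\epsilon\le1/2$)
- Solve the linear program.
- Choose a uniform radius in $[\epsilon^2/4,\epsilon^2/2]$ and a random order of $V$. Assign each node to the first node within that radius under $\delta$. This partitions $V$ into pieces.
- For each piece $P$:
  - Call $t$ *small* if $l_t<(1-\epsilon)|P|$. For $v\in P$, let $x'(v,\cdot)$ be $x(v,\cdot)$ conditioned on the labels that are not small.
  - Sample $\Theta(n^2\epsilon^{-2}\log(2nk))$ independent labelings of $P$ by Kleinberg–Tardos rounding of $x'$.
- Apply Lemma 5.1 to the uniform distributions on these samples.

**Proof of Theorem 1.4.** Summing the fourth constraint over $t$ gives $\sum_u(1-\delta(u,v))\le l$. So each ball of radius $\epsilon^2/2$ has at most $2l$ nodes. By the harmonic-sum analysis of this partition ([6]; see also Lemma 5.3 of [1]), nodes $u$ and $v$ are separated with probability $O(\epsilon^{-2}\log2l)\,\delta(u,v)$.

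Each piece $P$ has diameter at most $\epsilon^2$. For $v\in P$, the fourth constraint gives

$$\epsilon|P|\sum_{t\text{ small}}x(v,t)\le\sum_{t\text{ small}}\sum_{u\in P}\big(x(v,t)-z(u,v,t)\big)\le\sum_{u\in P}\delta(u,v)\le\epsilon^2|P|.$$

So small labels have mass at most $\epsilon$, and $x'\le x/(1-\epsilon)$. For $u,v\in P$ we also have

$$\|x'(u,\cdot)-x'(v,\cdot)\|_1\le\frac2{1-\epsilon}\|x(u,\cdot)-x(v,\cdot)\|_1\le8\,\delta(u,v).$$

Kleinberg–Tardos rounding [16] has marginals $x'$, and it separates two nodes with probability at most the $\ell_1$ distance between their marginals. Consider the weight of the edges between pieces, plus the sum over pieces of the average cost of a sample. This quantity has expectation $O(\epsilon^{-2}\log2l)\,OPT$, and by Lemma 5.1 it bounds the final cost. With probability at least $0.9$, it is at most ten times its expectation.

By Hoeffding's inequality, with probability at least $0.9$ all empirical marginals are within $\epsilon/n$ of $x'$. Measure the load on $t$ in units of $l_t$. Under the uniform distributions on the samples, each expected load is then at most $1/(1-\epsilon)+\epsilon$.

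A sample places $|P|$ nodes on labels of capacity at least $(1-\epsilon)|P|$, so Lemma 5.1 applies with $\Delta=1/(1-\epsilon)$. The violation is at most $2/(1-\epsilon)+\epsilon\le2+5\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

## 6 Open Questions

Theorem 1.1 has optimal exponents when the ratio is constant, but we do not know whether its dependence on the ratio is optimal. The exponent $1/2$ arises because every level carries its own copy of the formula.

**Open Question 1.** *What is the best ratio achievable in polynomial time, with polylogarithmic violation, on series-parallel graphs? Is it a constant on trees?*

For equal capacities, the zero-cost case is the restricted assignment problem, and Theorem 1.4 leaves the threshold between $3/2$ and $2$.

**Open Question 2.** *Does* Balanced Metric Labeling *admit a polylogarithmic ratio in polynomial time with violation bounded below 2?*
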